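\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hp}{\mathbb{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Sharp Limits on Finite-time Upper Probability Bounds from One Time-independent Barrier Function with Nonlinear Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xue's barrier conditions bound from above the probability that a stochastic discrete-time system leaves a safe set, or safely reaches a target, within $N$ steps. They use one non-negative time-independent function $v$ whose expected next value is at most an affine function of $v$. We determine how much can be gained by replacing the affine function with an arbitrary non-negative function $g$, and using the best bound that follows from $g$, $N$ and the initial value of $v$. Suppose that Xue's bound, optimized over all Borel functions and all parameters, equals $e^{-\zeta^2/2}$ with $\zeta\ge0$. We prove that no such condition certifies less than the standard Gaussian tail probability at $\zeta$. Moreover, none improves Xue's optimized bound by a factor larger than $\sqrt{\pi(N+2)/2}$. Both limits hold for every system and every horizon. Both are attained asymptotically, including their constants, by Bernoulli random walks.
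\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A central task in the verification of stochastic systems is to prove that an event is unlikely to occur before a deadline. Barrier certificates reduce this task to inequalities about a single transition. The reduction is conservative, so a weak bound may reflect either the system or the form of the inequalities. Telling these apart requires a lower bound on what any condition of the same kind can certify.

Over an infinite horizon, non-negative supermartingales were used as barrier certificates in \cite{prajna}, and necessary and sufficient conditions are available \cite{xueconverse}. Over a finite horizon the certificate is allowed to grow in expectation. The standard requirement is
\[
\E[v(\bm f(\bm x,\bm\theta))]\le v(\bm x)/\alpha+\beta .
\]
The range $\alpha\ge1$ goes back to Kushner \cite{kushner} and underlies \cite{steinhardt,jagtap,santoyo}. Xue \cite{xue} added the range $\alpha<1$, for both safety and reach-avoid problems, and showed numerically that it can give much smaller bounds. Chen, Li and Yin \cite{chen} then relaxed the restrictions on $\alpha$ and $\beta$ through dynamic programming. Companion conditions for lower bounds appear in \cite{xue,chen,refined}. Another line of work lets the certificate depend on time \cite{mazouz}, which gives tighter bounds in experiments but requires a function of both state and time.

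In the time-independent conditions above, the right-hand side is affine in $v$. Nonlinear right-hand sides are common for deterministic barrier certificates \cite{dai,ames}, so it is natural to require only
\[
\E[v(\bm f(\bm x,\bm\theta))]\le g(v(\bm x))
\]
for a function $g$ chosen to suit the system. One may also hope to extract more from such an inequality by a better martingale argument. To our knowledge, no limit on the combined gain from these two changes was known.

This paper finds that limit. Let $U$ be the infimum of the upper bounds of \cite{xue} over all Borel functions and all parameters. Let $B$ be the best bound implied by the nonlinear inequality, for one time-independent $v\ge0$ and an arbitrary $g\ge0$. Our contributions are as follows.
\begin{enumerate}
\item For every system and horizon $N\ge1$, we prove that
\[
B\ge\bar\Phi\Big(\sqrt{2\ln(1/U)}\Big)
\qquad\text{and}\qquad
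B\ge\frac{U}{\sqrt{\pi(N+2)/2}},
\]
where $\bar\Phi$ is the standard Gaussian tail (Theorem~\ref{thm:main}). The function $g$ need not be concave, monotone or continuous. The inequalities remain true when $U$ is computed with $\beta=0$.
\item We show that the first inequality is best possible at every value of $U\in(0,1)$, and that the factor in the second is asymptotically best possible (Theorem~\ref{thm:sharp}). In particular, nonlinear conditions can improve on \cite{xue} by an unbounded factor as $N$ grows.
\end{enumerate}

The proof draws on several earlier ideas. Viewing the worst case under a drift inequality as a gambling problem follows Dubins and Savage \cite{dubins}. Our analysis of the resulting hitting times is in the spirit of Karlin's work on totally positive chains \cite{karlin}. The gap between an exponential bound and a Gaussian tail is the ``missing factor'' studied by Talagrand \cite{talagrand}. The Gaussian tail inequality that we need is known for binomial \cite{zubkov} and negative binomial \cite{harremoes} laws. We prove it for a wider class, related to the bell-shaped sequences of \cite{bell}, by integrating along a steepest-descent curve like the one in \cite{kwasnicki}. None of these results is assumed below.

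Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:limit} proves the two limits, and Section~\ref{sec:sharp} shows that they are attained. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

We write $\Hp$ for the open upper half of the complex plane. Put $\Psi(0)=0$ and, for $u\in(0,1]$,
\begin{equation}
\label{eq:craig}
\Psi(u)=\bar\Phi\Big(\sqrt{2\ln(1/u)}\Big)=\frac1\pi\int_0^{\pi/2}u^{1/\cos^2\vartheta}\,d\vartheta .
\end{equation}
The second equality is Craig's formula \cite{craig}, which expresses the Gaussian measure of a half-plane in polar coordinates. The function $\Psi$ is continuous and increasing, $\Psi(u)\le u/2$, and $\Psi(u)\sim u/\sqrt{4\pi\ln(1/u)}$ as $u\to0$.

We consider systems
\begin{equation}
\label{eq:system}
\bm x(l+1)=\bm f(\bm x(l),\bm\theta(l)),\qquad \bm x(0)=\bm x_0\in\mathbb R^d,
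\end{equation}
with i.i.d.\ disturbances $\bm\theta(l)$. The dynamics, all sets and all barrier functions are Borel. Two verification problems are treated together by means of a continuation set $\mathcal C$ and a terminal set $\mathcal T$.
\begin{enumerate}
\item[-] For \emph{safety} with safe set $\mathcal X$, let $\mathcal C=\mathcal X$ and $\mathcal T=\mathbb R^d\setminus\mathcal X$.
\item[-] For \emph{reach-avoid} with target $\mathcal X_r\subseteq\mathcal X$, let $\mathcal C=\mathcal X\setminus\mathcal X_r$ and $\mathcal T=\mathcal X_r$.
\end{enumerate}
An \emph{instance} consists of a system, these sets, an initial state $\bm x_0\in\mathcal C$ and a horizon $N\ge1$. If the first state outside $\mathcal C$ exists and lies in $\mathcal T$, let $\tau$ be its time. Otherwise let $\tau=\infty$. The quantity to be bounded is $\Prob(\tau\le N)$. We use the convention $\alpha^\infty=0$ for $\alpha\in(0,1]$.

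\begin{proposition}[{\cite[Theorems 1 and 3]{xue}}]
\label{prop:xue}
Let $\alpha\in(0,1]$. Let $\beta\in[1-1/\alpha,1]$ for safety, or $\beta\in[0,1]$ for reach-avoid. Suppose that $v\ge0$, that $v\ge1$ on $\mathcal T$, and that $\E[v(\bm f(\bm x,\bm\theta))]\le v(\bm x)/\alpha+\beta$ on $\mathcal C$. Then
\begin{equation}
\label{eq:xue}
\Prob(\tau\le N)\le\alpha^{-N}v(\bm x_0)+\beta\sum_{i=0}^{N-1}\alpha^{-i}.
\end{equation}
\end{proposition}

In \cite{xue}, $v$ is defined on a set containing $\mathcal X$ and its one-step successors, and we extend it by $1$ elsewhere. The safety theorem there also has a case $\beta<1-1/\alpha$, whose bound is obtained from Proposition~\ref{prop:xue} on replacing $\alpha$ by $1/(1-\beta)$.

Let $U$ be the infimum of the right-hand side of \eqref{eq:xue} over all admissible $(v,\alpha,\beta)$, and let $U_0$ be the infimum with $\beta=0$. Then $U\le U_0\le1$. The following standard observation identifies $U_0$ as a Chernoff bound.

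\begin{lemma}
\label{lem:chernoff}
If $v$ satisfies the conditions of Proposition~\ref{prop:xue} with $\beta=0$, then $v(\bm x)\ge\E_{\bm x}[\alpha^\tau]$ for every starting state $\bm x$. Moreover, $U_0=\inf_{0<\alpha<1}\E[\alpha^{\tau-N}]$.
\end{lemma}
\begin{proof}
The process $\alpha^lv(\bm x(l))$, stopped on leaving $\mathcal C$, is a non-negative supermartingale, which gives the first claim. The function $\E_{\bm x}[\alpha^\tau]$ itself satisfies the conditions. The value at $\alpha=1$ is the limit of the values for $\alpha<1$.
\end{proof}

We now define the competing conditions.

\begin{definition}
\label{def:drift}
A \emph{drift certificate} is a pair of functions $v\colon\mathbb R^d\to[0,\infty)$ and $g\colon[0,\infty)\to[0,\infty)$ such that
\begin{equation}
\label{eq:drift}
\begin{cases}
\E[v(\bm f(\bm x,\bm\theta))]\le g(v(\bm x)),&\forall\bm x\in\mathcal C,\\
v(\bm x)\ge1,&\forall\bm x\in\mathcal T.
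\end{cases}
\end{equation}
Its \emph{optimal bound} $B$ is the supremum of $\Prob(\tau\le N)$ over all instances of the same verification problem, with the same horizon, that admit a drift certificate with the same $g$ and the same initial value $v(\bm x_0)$.
\end{definition}

Any theorem that holds for all systems and derives an upper bound from \eqref{eq:drift}, in terms of $g$, $v(\bm x_0)$ and $N$, gives a number at least $B$. This covers the affine conditions with $\beta\ge0$, whether $\alpha\ge1$ or $\alpha<1$. The safety condition of \cite{chen} with $\beta\ge0$ requires $v\ge\kappa$ on $\mathcal T$ for a constant $\kappa\ge1$, and is covered after dividing $v$ by $\kappa$.

\begin{problem}
\label{prob}
Determine how small $B$ can be in terms of $U$, and how large $U/B$ can be in terms of $N$.
\end{problem}

\begin{remark}
Definition~\ref{def:drift} does not cover time-dependent certificates, systems of several functions, or conditions that also constrain variances or increments, such as \cite{cosner}. Also, $U$ is an infimum over all Borel functions, so a fixed polynomial template may give a larger value.
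\end{remark}

\section{Limits of Drift Conditions}
\label{sec:limit}

To bound $B$ from below, we construct a system that obeys the given drift inequality and is likely to reach its terminal set in time. Its states are values of the barrier function.

\begin{definition}
\label{def:ladder}
A \emph{ladder system} has the following components:
\begin{enumerate}
\item[-] levels $0=s_0<s_1<\dots<s_n=1$;
\item[-] budgets $0\le g_0\le\dots\le g_{n-1}\le1$, with $g_i>s_i$ for $0<i<n$;
\item[-] an initial budget $m\in[0,1]$, with $m>0$ or $g_0>0$;
\item[-] skip probabilities $\rho_0,\dots,\rho_n\in[0,1]$, of which at most one is nonzero, with $\rho_0=\rho_n=0$.
\end{enumerate}
A number $b\in[0,1]$ is \emph{resolved} to a random level in two stages. First, $b$ is rounded to one of the two adjacent levels so that the mean is $b$; a level is rounded to itself. Second, if the result is $s_i$, then with probability $\rho_i$ it is replaced by $s_{i-1}$ or $s_{i+1}$ so that the mean is $s_i$.

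The state at time $1$ is obtained by resolving $m$. From a state $s_i<1$, the next state is obtained by resolving $g_i$. We write $\sigma$ for the first time at which the state is $1$.
\end{definition}

Given a drift certificate $(v,g)$, put $\bar g=\min(g,1)$. A ladder system is \emph{subordinate} to $(v,g)$ if $g_i=\bar g(s_i)$ for $i<n$ and $m=\bar g(v(\bm x_0))$.

\begin{lemma}
\label{lem:realize}
Every subordinate ladder system satisfies $\Prob(\sigma\le N)\le B$.
\end{lemma}
\begin{proof}
Together with a separate initial state, the ladder system is a finite Markov chain, so it can be written in the form \eqref{eq:system}. Make the level $1$ its unsafe state or its target, according to the problem. Assign the barrier value $s_i$ to the level $s_i$, and the value $v(\bm x_0)$ to the initial state. Resolving preserves means, so \eqref{eq:drift} holds.
\end{proof}

For $z\in(0,1)$, let $H(b)$ be the expectation of $z^j$, where $j$ is the number of further steps needed to reach $1$ after $b$ has been resolved. Then $\E[z^\sigma]=zH(m)$. The function $H$ is affine between consecutive levels, $H(1)=1$, and for $i<n$,
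\begin{equation}
\label{eq:H}
H(s_i)=(1-\rho_i)\,zH(g_i)+\rho_i\big(a_iH(s_{i-1})+(1-a_i)H(s_{i+1})\big).
\end{equation}
Here $a_i\in(0,1)$ is defined by $s_i=a_is_{i-1}+(1-a_i)s_{i+1}$, and the second term is absent when $\rho_i=0$. These equations determine $H$. Indeed, if two solutions differ by at most $M$, then they differ by at most $zM$ at the levels with $\rho_i=0$, and hence at all levels. In particular, $H(b)$ is a rational function of $z$.

\subsection{Reduction to Ladder Systems}

We first find a subordinate ladder system whose Chernoff bound is essentially at least $U_0$. For each fixed $\alpha$, a gambling problem supplies a suitable ladder. The skip probability is needed to obtain one ladder that works for all $\alpha$ simultaneously.

\begin{lemma}
\label{lem:reduce}
Let $(v,g)$ be a drift certificate for an instance with $\Prob(\tau<N)>0$, and let $0<u<U_0$. Then some subordinate ladder system satisfies $\E[\alpha^{\sigma-N}]\ge u$ for all $\alpha\in(0,1]$.
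\end{lemma}
\begin{proof}
Put $m=\bar g(v(\bm x_0))$.

1) \emph{Finite gambling problems.} Let $\alpha\in(0,1)$, and let $Z\subset[0,1]$ be a finite set containing $0$ and $1$. Map a continuous $W\colon[0,1]\to[0,1]$ to the least concave function on $[0,1]$ that is at least $1$ at $1$ and at least $\alpha W(\bar g(s))$ at each $s\in Z\setminus\{1\}$. This map is monotone and is an $\alpha$-contraction in the supremum norm. Its fixed point $W_{\alpha,Z}$ is therefore continuous in $\alpha$, and nondecreasing in both $\alpha$ and $Z$.

The fixed point is concave and piecewise affine. It equals $\alpha W_{\alpha,Z}(\bar g(s))$ at $s=0$ and at each breakpoint $s\in(0,1)$. It thus attains its maximum only at $1$, and so it is strictly increasing.

2) \emph{Comparison with the given system.} Let $W=\sup_ZW_{\alpha,Z}$. As a directed supremum, $W$ is concave and nondecreasing. Also $W(1)=1$, and $W(s)\ge\alpha W(\bar g(s))$ for all $s<1$. Put $w=W(\min(v,1))$. For $\bm x\in\mathcal C$, Jensen's inequality gives
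\[
\E[w(\bm f(\bm x,\bm\theta))]\le W\big(\bar g(v(\bm x))\big)\le w(\bm x)/\alpha ,
\]
where the last inequality is trivial if $v(\bm x)\ge1$. Applying Lemma~\ref{lem:chernoff} after the first step yields $\E[\alpha^\tau]\le\alpha\E[w(\bm x(1))]\le\alpha W(m)$. Hence
\begin{equation}
\label{eq:dom}
\sup_Z\alpha^{1-N}W_{\alpha,Z}(m)\ge\E[\alpha^{\tau-N}]\ge U_0 .
\end{equation}

Choose $\delta\in(0,1)$ with $\delta^NU_0>u$. Since $\Prob(\tau<N)>0$, there is an integer $J\ge1$ with $\E[\alpha^{\tau-N}]>1$ at $\alpha=\delta^J$. By \eqref{eq:dom}, we can fix one set $Z$ such that
\[
D(\alpha):=\alpha^{1-N}W_{\alpha,Z}(m)
\]
satisfies $D(\delta^j)>u\delta^{-N}$ for $1\le j\le J$, and $D(\delta^J)>1$. Monotonicity of $W_{\alpha,Z}$ in $\alpha$ then gives $D>u$ on $[\delta^J,1)$.

Let $D_*\ge u$ be the infimum of $D$ on this interval. Since $D(\alpha)\le\alpha^{1-N}$, we have $D_*\le1<D(\delta^J)$. So the infimum is attained at an interior point or approached as $\alpha\to1$.

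3) \emph{Tight sets.} For $\alpha\in[\delta^J,1)$, call $A\subseteq Z$ \emph{$\alpha$-tight} if it contains $0$ and $1$, the function $W_{\alpha,Z}$ is affine between consecutive points of $A$, and
\[
W_{\alpha,Z}(s)=\alpha W_{\alpha,Z}(\bar g(s)),\qquad\forall s\in A\setminus\{1\}.
\]
By 1), a tight set exists. As $W_{\alpha,Z}$ is non-negative and strictly increasing, these equalities force $\bar g$ to be increasing on $A\setminus\{1\}$, with $\bar g(s)>s$ on $A\setminus\{0,1\}$. The case $m=\bar g(0)=0$ is excluded by $D(\alpha)>0$. Thus $A$ is the set of levels of a subordinate ladder system without skips. Write $D_A(z)=\E[z^{\sigma-N}]$ for this system. Since $W_{\alpha,Z}$ solves \eqref{eq:H} at $z=\alpha$, we have $D_A(\alpha)=D(\alpha)$.

If $A$ and $A\cup\{s\}$ are both $\alpha$-tight, with $s\notin A$, then $W_{\alpha,Z}$ solves \eqref{eq:H} for the levels $A\cup\{s\}$ and any skip probability at $s$. Skip probability $1$ gives the same law of $\sigma$ as the levels $A$.

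4) \emph{Choice of the ladder.} For every ladder system, $\E[z^{\sigma-N}]$ is continuous on $(0,1]$ and convex in $\ln z$.

Suppose that $D(\alpha_l)\to D_*$ with $\alpha_l\to1$. After passing to a subsequence, one set $A$ is $\alpha_l$-tight for all $l$. Then $D_A(1)=D_*\le D_A(\alpha_l)$, and convexity gives $D_A\ge D_*$ on $(0,1]$.

Otherwise $D(\alpha_*)=D_*$ at an interior point $\alpha_*$. Choose $A^-$ tight along a sequence increasing to $\alpha_*$, and $A^+$ tight along a sequence decreasing to $\alpha_*$. Both are $\alpha_*$-tight by continuity, and
\[
D_{A^-}'(\alpha_*)\le0\le D_{A^+}'(\alpha_*).
\]
Pass from $A^-$ to $A^-\cup A^+$ by adding one point at a time, and then to $A^+$ by deleting one point at a time. All these sets are $\alpha_*$-tight. Carry out each change continuously by varying the skip probability of the point concerned. By 3), the value of $\E[z^{\sigma-N}]$ at $z=\alpha_*$ remains $D_*$ throughout. Its derivative at $\alpha_*$ varies continuously, because the linear system \eqref{eq:H} is nonsingular. So the derivative vanishes for some ladder system along the way. For that system, convexity gives $\E[z^{\sigma-N}]\ge D_*\ge u$ on $(0,1]$.
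\end{proof}

\subsection{Generating Functions of Ladder Systems}

We next locate the zeros and poles of $\E[z^\sigma]$, using the variable $y=1/z-1$. The idea is that for $y\in\Hp$ the polygonal curve $b\mapsto H(b)$ turns around the origin in one direction and never passes through it.

\begin{lemma}
\label{lem:zeros}
For a ladder system, $P(y)=\E[(1+y)^{-\sigma}]$ extends to a real rational function that is positive on $[0,\infty)$. Its zeros are real and its poles lie in $[-1,0)$. Moreover, there is an integer $k\ge1$ such that $\sigma\ge k$ almost surely and
\begin{equation}
\label{eq:arg}
k\arg(1+y)\le-\arg P(y)\le k\arg(1+y)+(k+1)\pi,\qquad\forall y\in\Hp .
\end{equation}
The arguments are the continuous branches that vanish on $(0,\infty)$.
\end{lemma}
\begin{proof}
Positivity holds because the level $1$ is reachable. Put $z=1/(1+y)$ and, for $y\in\Hp$, put $\varphi=\arg(1+y)\in(0,\pi)$. We prove the following statements by downward induction on $i$, stopping at $i=0$ if $g_0>0$ and at $i=1$ if $g_0=0$.
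\begin{enumerate}
\item[(a)] For $b\in[s_i,1]$, the poles of $H(b)$, as a function of $y$, lie in $[-1,0)$.
\item[(b)] For $y\in\Hp$, the function $H$ has no zero on $[s_i,1]$. Its continuous argument $\omega(b)$, normalized by $\omega(1)=0$, is nondecreasing there and increases by less than $\pi$ between consecutive levels.
\item[(c)] If $i\ge1$ and $s_i\le b\le g_{i-1}$, then $\omega(b)\le\omega(s_i)+\varphi$.
\end{enumerate}
They are trivial for $i=n$. Assume that they hold for $i+1$.

1) \emph{Proof of (a).} Equation \eqref{eq:H} writes $H(s_i)$ as a convex combination of $zH(g_i)$, $H(s_{i+1})$ and $H(s_{i-1})$. The last two occur only if $\rho_i>0$, and then $H(s_{i-1})=zH(g_{i-1})$. For $j\in\{i-1,i\}$, we leave $zH(g_j)$ unchanged if $g_j\ge s_{i+1}$. If $s_i\le g_j<s_{i+1}$, we write it as a convex combination of $zH(s_i)$ and $zH(s_{i+1})$. If $g_{i-1}<s_i$, we solve the equation for $H(s_{i-1})$ and obtain
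\[
H(s_{i-1})=\frac{p}{y+p}\,H(s_i),\qquad p=\frac{g_{i-1}-s_{i-1}}{s_i-s_{i-1}}\in[0,1).
\]
Collecting the multiples of $H(s_i)$ gives
\begin{equation}
\label{eq:step}
\Big(1-\frac{c_1}{1+y}-\frac{c_2\,p}{y+p}\Big)H(s_i)=\xi ,
\end{equation}
where $c_1,c_2\ge0$ are constants, and the last fraction is omitted if it does not arise. Here $\xi$ is a combination, with constant non-negative weights, of $H(s_{i+1})$, $zH(s_{i+1})$ and terms $zH(b)$ with $s_{i+1}\le b\le g_i$. Its total weight is $1-c_1-c_2$, which is positive because $g_i>s_i$ and, when $\rho_i>0$, $a_i<1$.

The bracket in \eqref{eq:step} is positive for $y\ge0$ and for $y<-1$. For $y\in\Hp$, both $-1/(1+y)$ and $-1/(y+p)$ have arguments in $(0,\pi-\varphi]$. So the bracket is nonzero, with argument in $[0,\pi-\varphi)$. By conjugation it is also nonzero in the lower half-plane. This proves (a).

2) \emph{Proof of (b).} By (b) and (c) for $i+1$, each term of $\xi/H(s_{i+1})$ has argument in $[-\varphi,0]$. Hence $H(s_i)/H(s_{i+1})$ is nonzero, with argument in $(-\pi,0]$. Since $H$ is affine on $[s_i,s_{i+1}]$, (b) follows.

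3) \emph{Proof of (c).} Suppose that $g_{i-1}\ge s_i$ and $\omega(g_{i-1})>\omega(s_i)+\varphi$. Then, for $j\in\{i-1,i\}$,
\[
\omega(s_i)<\omega(g_j)-\varphi\le\omega(s_{i+1})<\omega(s_i)+\pi .
\]
After division by $H(s_i)$, the three numbers $zH(g_{i-1})$, $zH(g_i)$ and $H(s_{i+1})$ therefore lie in $\Hp$. This is impossible, since $H(s_i)$ is a convex combination of them. The induction is complete.

4) \emph{Conclusion.} If $g_0=0$, then $m>0$ and $H(b)=(b/s_1)H(s_1)$ on $(0,s_1]$, so $\omega$ extends to this interval as a constant. In all cases $P=zH(m)$ has the stated zeros and poles. As $H(b)$ is jointly continuous and nonzero for $b\in[m,1]$ and $y\in\Hp\cup(0,\infty)$, the required branch is $\arg P=\omega(m)-\varphi$.

Call $s_i$ \emph{ordinary} if $\rho_i=0$. Let $s_i<1$ be ordinary with $g_i>s_i$. By \eqref{eq:H}, the number $\omega(g_i)-\omega(s_i)-\varphi$ is a multiple of $2\pi$. By (b) and (c), it lies in $[-\varphi,\pi)$. Thus
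\begin{equation}
\label{eq:turn}
\omega(g_i)=\omega(s_i)+\varphi .
\end{equation}

Starting from $m$, round up to the nearest ordinary level, move to the budget of that level, and repeat. Let $k$ be the number of roundings needed to reach $1$. The budgets are nondecreasing, so this sequence dominates every trajectory, and $\sigma\ge k$. By \eqref{eq:turn}, the $k-1$ moves increase $\omega$ by $(k-1)\varphi$ in total. Each rounding stays between two consecutive levels, except that at most one passes the level with a skip and meets two such intervals. Hence
\[
(k-1)\varphi\le-\omega(m)\le(k-1)\varphi+(k+1)\pi,
\]
which is \eqref{eq:arg}.
\end{proof}

\subsection{Lower Bounds on Certified Probabilities}

It remains to compare $\Prob(\sigma\le N)$ with its Chernoff bound. We express this probability as the integral of an angle along a steepest-descent curve, and then bound the angle from below in two ways.

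\begin{lemma}
\label{lem:tail}
For a ladder system and $N\ge1$, let $C=\inf_{0<\alpha\le1}\E[\alpha^{\sigma-N}]$. Then
\[
\Prob(\sigma\le N)\ge\max\Big\{\Psi(C),\ \frac{C}{\sqrt{\pi(N+2)/2}}\Big\}.
\]
\end{lemma}
\begin{proof}
If $\Prob(\sigma<N)=0$, letting $\alpha\to0$ gives $C\le\Prob(\sigma=N)$, which suffices. Assume therefore that $\Prob(\sigma<N)>0$. Then $k<N$ in Lemma~\ref{lem:zeros}, and
\[
Q(y)=(1+y)^NP(y)
\]
tends to infinity as $y\to\infty$. Thus $C\in(0,1]$ is the minimum of $Q$ on $[0,\infty)$, attained at some $x_*\ge0$.

1) \emph{An integral representation.} Let $F=-\ln Q$, with the branch that is real on $[0,\infty)$. It is analytic in $\Hp$ and extends continuously to the real axis away from the zeros and poles of $Q$. Let $\nu(t)$ be the number of poles minus the number of zeros of $Q$ in $[-t,0)$, counted with multiplicity. Factoring $Q$ gives
\begin{equation}
\label{eq:rep}
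F(y)=F(0)+\int_0^\infty\nu(t)\Big(\frac1t-\frac1{t+y}\Big)dt,\qquad F(0)\ge0,
\end{equation}
and hence
\begin{equation}
\label{eq:im}
\Im F(y)=\Im y\int_0^\infty\frac{\nu(t)}{|t+y|^2}\,dt,\qquad y\in\Hp .
\end{equation}
Away from the jumps of $\nu$, the boundary value of $\Im F$ at $-t$ is $\pi\nu(t)$. So \eqref{eq:arg} implies
\begin{equation}
\label{eq:nu}
\nu\ge0\ \text{ on }(0,1),\qquad k-N\le\nu\le k+1\ \text{ on }(0,\infty).
\end{equation}
There are no poles to the left of $-1$, so $\nu$ is nonincreasing on $[1,\infty)$. It is eventually negative because $Q(\infty)=\infty$. Consequently, for some $t_0\ge1$,
\begin{equation}
\label{eq:sign}
\nu\ge0\ \text{ on }(0,t_0),\qquad\nu<0\ \text{ on }(t_0,\infty).
\end{equation}

2) \emph{The curve.} We construct a piecewise analytic curve $y(u)$, $0\le u\le C$, in the closed upper half-plane such that
\begin{equation}
\label{eq:curve}
y(C)=x_*,\qquad F(y(u))=\ln(1/u)\ \text{ for }u>0,\qquad y(0)\in(-\infty,-1].
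\end{equation}
The compact set $Q^{-1}([0,C])$ is a finite graph. Its vertices are the preimages of $0$, of $C$ and of the critical values in between. On each open edge, $Q$ is strictly monotone and $Q'\ne0$. Since $Q$ is real, each open edge is either contained in the real axis or disjoint from it.

Let $\Omega=\{y\in\Hp:\Im F(y)<0\}$. Call a vertex \emph{good} if it lies in the closure $\overline\Omega$, is not a zero of $Q$, and satisfies $\Im F=0$. The vertex $x_*$ is good. Indeed, either $F'(x_*)<0$, or $x_*$ is a critical point and $\Im F$ takes both signs near $x_*$ in $\Hp$.

Consider a good vertex, and continue $F$ by reflection if the vertex is real. The curves $\Im F=0$ cut a small neighbourhood of it into sectors, each mapped by $F$ onto a half-disc. One sector lies in $\Omega$. Along one of its two sides $F$ increases away from the vertex, and we follow the edge that starts with this side. On this edge $\Im F=0$. The edge stays in $\overline\Omega$: for a non-real edge this follows from the open mapping theorem, and along a real edge $F'$ remains negative. Its other end is thus a good vertex with a smaller value of $Q$, or a zero of $Q$. After finitely many edges we arrive at a zero $-t_1\in\overline\Omega$.

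Suppose that $t_1<1$. By \eqref{eq:nu}, $\nu\ge0$ near $t_1$, and $\nu\ge1$ immediately to the left of $t_1$. The integral in \eqref{eq:im} then tends to $+\infty$ as $y\to-t_1$, contradicting $-t_1\in\overline\Omega$. This proves \eqref{eq:curve}.

For $u<C$ the curve avoids $[0,\infty)$, where $Q\ge C$. So $\psi(u):=\arg y(u)$ lies in $(0,\pi]$.

3) \emph{The probability as an integral of $\psi$.} On a large circle centred at $0$, the mean of $(1+y)^{N-j}$ is $1$ if $j\le N$ and $0$ otherwise. Therefore
\[
\Prob(\sigma\le N)-C=\frac1{2\pi\mathrm i}\oint\frac{Q(y)-C}{y}\,dy .
\]
If $x_*=0$, the singularity at $0$ is removable. In all cases the poles of the integrand lie in the real interval $(y(0),x_*)$ and off the curve. The curve from $x_*$ to $y(0)$, followed by its mirror image back to $x_*$, winds once around each of them. We may thus use it as the contour. Since $Q(y(u))=u$, symmetry and integration by parts give
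\[
\Prob(\sigma\le N)=C+\frac1\pi\int_{u=C}^{u=0}(u-C)\,d\psi(u)=\frac1\pi\int_0^C\psi(u)\,du .
\]
Writing $|\cdot|$ for Lebesgue measure, we obtain
\begin{equation}
\label{eq:layer}
\Prob(\sigma\le N)=\frac1\pi\int_0^\pi\big|\{u\in(0,C):\psi(u)>\vartheta\}\big|\,d\vartheta .
\end{equation}

4) \emph{The Gaussian bound.} Let $y=y(u)=re^{\mathrm i\psi}$ with $0<\psi<\pi/2$, and let $x=r\cos\psi$. Using $|t+y|^2=(t+x)^2+r^2\sin^2\psi$, one checks that
\[
\Big(\frac1t-\frac1{t+x}\Big)-\cos^2\psi\,\Re\Big(\frac1t-\frac1{t+y}\Big)=\frac{h(t)}{|t+y|^2},
\]
where
\[
h(t)=x\sin^2\psi\,\Big(1+\frac{r^2}{t(t+x)}\Big)
\]
is decreasing in $t$. As $\Im F(y)=0$, the integral in \eqref{eq:im} vanishes. Hence \eqref{eq:rep} and \eqref{eq:sign} give
\[
F(x)-\cos^2\psi\,F(y)=\sin^2\psi\,F(0)+\int_0^\infty\frac{\nu(t)\big(h(t)-h(t_0)\big)}{|t+y|^2}\,dt\ge0 .
\]
Since $F(x)\le\ln(1/C)$ and $F(y)=\ln(1/u)$, this says that $u\ge C^{1/\cos^2\psi}$. It follows that, for $\vartheta\in(0,\pi/2)$, every $u<C^{1/\cos^2\vartheta}$ has $\psi(u)>\vartheta$. Now \eqref{eq:layer} and \eqref{eq:craig} yield $\Prob(\sigma\le N)\ge\Psi(C)$.

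5) \emph{The horizon bound.} Let $y=y(u)=re^{\mathrm i\psi}$ with $0<\psi<\pi$, and put $\chi(t)=\ln\big((t+r)/|t+y|\big)$. This function vanishes at $0$ and at $\infty$, increases on $(0,r)$, and decreases on $(r,\infty)$. Its maximum is $\chi(r)=-\ln\cos(\psi/2)$. By \eqref{eq:rep} and \eqref{eq:nu},
\[
F(y)-F(r)=\int_0^\infty\nu(t)\chi'(t)\,dt\le(k+1)\chi(r)+(N-k)\chi(r).
\]
Thus $u\ge C\cos^{N+1}(\psi/2)$. As before, \eqref{eq:layer} gives
\[
\Prob(\sigma\le N)\ge\frac C\pi\int_0^\pi\cos^{N+1}(\vartheta/2)\,d\vartheta=\frac{2C}{\pi}I_{N+1},
\]
where $I_j=\int_0^{\pi/2}\cos^j\vartheta\,d\vartheta$. Wallis' identity gives $I_{N+1}^2\ge I_{N+1}I_{N+2}=\pi/(2(N+2))$, which proves the second bound.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{theorem}
\label{thm:main}
For every safety or reach-avoid instance with horizon $N\ge1$, and every drift certificate for it in the sense of Definition~\ref{def:drift},
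\[
B\ge\max\Big\{\Psi(U_0),\ \frac{U_0}{\sqrt{\pi(N+2)/2}}\Big\}.
\]
The same inequality holds with $U$ in place of $U_0$.
\end{theorem}
\begin{proof}
The case $U_0=0$ is trivial. If $\Prob(\tau<N)=0$, letting $\alpha\to0$ in Lemma~\ref{lem:chernoff} gives $U_0\le\Prob(\tau=N)\le B$. Otherwise let $0<u<U_0$, and take the ladder system of Lemma~\ref{lem:reduce}. Lemmas~\ref{lem:realize} and~\ref{lem:tail} give the inequality with $u$ in place of $U_0$, and we let $u\to U_0$. The last claim follows from $U\le U_0$.
\end{proof}

\begin{remark}
The joint search over $(v,\alpha,\beta)$ is noted in \cite{xue} to be non-convex. When $v$ is unrestricted, Lemma~\ref{lem:chernoff} shows that $U_0$ is the infimum of a convex function of $\ln\alpha$. By Theorem~\ref{thm:main}, this one-parameter convex problem already comes within the stated factors of the optimum over all $v$ and all $g$.
\end{remark}

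\section{Attainment of the Limits}
\label{sec:sharp}

We now show that both limits are sharp. The system is a Bernoulli random walk. Its barrier function takes widely separated values, and $g$ is a staircase. The separation makes it very unlikely that a system obeying the drift inequality climbs two stairs at once, so $B$ is almost the true probability.

\begin{theorem}
\label{thm:sharp}
The following hold for both the safety and the reach-avoid problem.
\begin{enumerate}
\item[(a)] For every $u\in(0,1)$, there is a sequence of instances with drift certificates such that $U\to u$, $U_0\to u$ and $B\to\Psi(u)$.
\item[(b)] For every even $N\ge2$, there is an instance of horizon $N$ with a drift certificate such that $U_0>\sqrt{\pi N/2}\,B$. If $N\ge20$, it also satisfies $U\ge(1-(3/4)^N)U_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x(l+1)=x(l)+\theta(l)$ and $x_0=0$, where $\theta(l)$ is $1$ with probability $q>0$ and $0$ otherwise. Let $n$ be an integer with $qN<n<N$. For safety take $\mathcal X=\{0,\dots,n-1\}$. For reach-avoid take $\mathcal X=\{0,\dots,n\}$ and $\mathcal X_r=\{n\}$. In both cases $\Prob(\tau\le N)=\Prob(\mathrm{Bin}(N,q)\ge n)$ and $\E[\tau]=n/q>N$.

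1) \emph{The drift certificate.} Let $0<\varepsilon<1-q$. Put $v(i)=\varepsilon^{n-i}$ for $i=0,\dots,n-1$, and $v=1$ elsewhere. Define the \emph{rank} of $s\ge0$ as the largest $i\in\{1,\dots,n\}$ with $s\ge\varepsilon^{n-i}$, or as $0$ if there is none. For $s$ of rank $i$, put $g(s)=(q+\varepsilon)\varepsilon^{n-i-1}$. Then \eqref{eq:drift} holds.

Consider any system with a drift certificate having this $g$ and initial value $\varepsilon^n$. Take a state in $\mathcal C$ whose barrier value has rank below $n$. By Markov's inequality, the rank increases in the next step with probability at most $q+\varepsilon$, and increases by two or more with probability at most $\varepsilon$. Reaching rank $n$ from rank $0$ requires such a jump or at least $n$ increases. Hence
\[
\Prob(\mathrm{Bin}(N,q)\ge n)\le B\le\Prob(\mathrm{Bin}(N,q+\varepsilon)\ge n)+N\varepsilon .
\]
Thus $B\to\Prob(\tau\le N)$ as $\varepsilon\to0$.

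2) \emph{The affine bounds.} Since $\tau$ is a sum of $n$ independent geometric variables,
\[
R(\alpha):=\E[\alpha^{\tau-N}]=\alpha^{n-N}\Big(\frac{q}{1-\alpha(1-q)}\Big)^n .
\]
The minimum is at $\alpha=(N-n)/(N(1-q))<1$, so
\begin{equation}
\label{eq:U0}
U_0=\Big(\frac{qN}{n}\Big)^n\Big(\frac{(1-q)N}{N-n}\Big)^{N-n}.
\end{equation}
We claim that every bound $b$ obtained from \eqref{eq:xue} with parameter $\alpha$ satisfies
\begin{equation}
\label{eq:beta}
b\ge\min\Big\{1,\ R(\alpha)\max\big(1-\alpha^N,\ N/\E[\tau]\big)\Big\}.
\end{equation}
Let $w$ be the function used to obtain $b$. If $\alpha=1$, optional stopping gives $w(0)+\beta\E[\tau]\ge1$. Since $w(0)\ge0$, we get $b=w(0)+\beta N\ge N/\E[\tau]$.

If $\alpha<1$, put $c=\alpha\beta/(1-\alpha)\ge-1$. The process $\alpha^l(w(x(l))+c)$, stopped at $\tau$, is a supermartingale bounded below. Also $b+c=\alpha^{-N}(w(0)+c)$. Hence
\[
b+c\ge(1+c)R(\alpha)\qquad\text{and}\qquad b+c\ge c\,\alpha^{-N}.
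\]
If $R(\alpha)\ge1$, the first inequality gives $b\ge1$. Otherwise, eliminating $c$ and applying Jensen's inequality gives
\[
b\ge R(\alpha)\frac{1-\alpha^N}{1-\E[\alpha^\tau]}\ge R(\alpha)\frac{1-\alpha^N}{1-\alpha^{\E[\tau]}} .
\]
The last fraction is at least $1-\alpha^N$. It is also at least $N/\E[\tau]$, by concavity of $t\mapsto1-\alpha^t$. This proves \eqref{eq:beta}.

3) \emph{Proof of (a).} Write $u=e^{-\zeta^2/2}$ with $\zeta>0$. Take $q=1/2$ and $n=\lceil(N+\zeta\sqrt N)/2\rceil$, and let $N\to\infty$. Then \eqref{eq:U0} gives $U_0\to u$. By \eqref{eq:beta}, $U_0\ge U\ge U_0N/(2n)$, so $U\to u$. If $\varepsilon\to0$ fast enough, the central limit theorem gives $B\to\bar\Phi(\zeta)=\Psi(u)$.

4) \emph{Proof of (b).} Take $n=N/2$, so that $U_0=(4q(1-q))^n$. As $q\to0$, we have $\Prob(\tau\le N)\sim\binom Nnq^n$. Letting $\varepsilon\to0$ and then $q\to0$ gives
\[
\frac{U_0}{B}\longrightarrow\frac{2^N}{\binom{N}{N/2}}>\sqrt{\pi N/2},
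\]
where the inequality is Wallis'. Fix small $q\le1/80$ and $\varepsilon$ for which $U_0>\sqrt{\pi N/2}\,B$.

Now let $n\ge10$. For $\alpha\le3/4$, \eqref{eq:beta} gives $b\ge(1-(3/4)^N)U_0$. For $\alpha>3/4$, put $\eta=\alpha(1-\alpha(1-q))$, so that $R(\alpha)=(q/\eta)^n$. Then $\eta\le3/16+q\le1/5$, and $\max(1-\alpha^N,2q)\ge\frac23(1-\alpha+q)\ge\frac23\eta$. So \eqref{eq:beta} gives
\[
b\ge\min\Big\{1,\ \frac2{15}(5q)^n\Big\}\ge(4q)^n\ge U_0 .
\]
Taking the infimum over $b$ completes the proof.
\end{proof}

\section{Examples}
\label{sec:ex}

The first example shows the size of the possible improvement. The second shows a gap that no drift condition can close.

\begin{example}
The two numerical examples of \cite{xue} have horizons $30$ and $50$. By Theorem~\ref{thm:main}, on any system with these horizons a drift certificate improves $U$ by a factor less than $7.1$ and $9.1$, respectively. For an arbitrary horizon, $U=10^{-9}$ implies $B>6\cdot10^{-11}$. If Proposition~\ref{prop:xue} gives no nontrivial bound, that is, if $U=1$, then $B\ge1/2$.
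\end{example}

\begin{example}
Let $N\ge2$, $\mathcal X=\{0,\dots,N\}$ and $x_0=0$. From $0$, the system moves to $N+1$ with probability $p$ and to $1$ otherwise. From $i\ge1$ it moves to $i+1$. The probability of leaving $\mathcal X$ within $N$ steps is $p$. By Lemma~\ref{lem:chernoff} and the weighted inequality of arithmetic and geometric means,
\[
U_0=\inf_{0<\alpha<1}\big(p\,\alpha^{1-N}+(1-p)\alpha\big)\ge(Np)^{1/N}\Big(\frac{(1-p)N}{N-1}\Big)^{1-1/N}.
\]
For $N=50$ and $p=10^{-9}$, this exceeds $0.72$. Every drift certificate therefore has $B\ge\Psi(0.72)>0.2$, although the true probability is $10^{-9}$.
\end{example}

\section{Conclusion}
\label{sec:con}

We determined how far the finite-time upper bounds of \cite{xue}, optimized over all Borel functions, can be improved by a drift inequality on one non-negative time-independent function. At best, a bound $e^{-\zeta^2/2}$ becomes the Gaussian tail at $\zeta$, and the gain is at most $\sqrt{\pi(N+2)/2}$. Bernoulli random walks attain both limits asymptotically. Larger gains require further information, such as time dependence, additional functions or bounds on increments.

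Two questions remain open. The first is whether a comparable limit holds for conditions that certify lower bounds. The second concerns even $N$, for which the supremum of $U_0/B$ lies between $2^N/\binom N{N/2}$ and $\sqrt{\pi(N+2)/2}$. We do not know whether the first value is exact.

\end{document}
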